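# Inducing Any Efficiently Parsable Grammar, up to a Length Bound, from a Small Treebank and Public Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a small-treebank theorem for every grammar formalism in which strings can be annotated in polynomial time. For each grammar of at most $s$ bits and each length bound $\ell$, there is a treebank of at most $s+2$ examples from which a polynomial-time learner builds a committee of grammars whose vote is correct on all strings of length at most $\ell$. This holds whatever correct examples are added, and the number of examples is optimal up to a constant factor. The learner is given $s$, $\ell$ and a public table of random bits, which a standard derandomization hypothesis removes. For unambiguous constraint-based grammars with bounded heads and rules, it returns a single grammar. With such a table, every formalism that also has polynomial-time algorithms for finding distinguishing strings and fitting finite samples is exactly identifiable in polynomial time and data. The treebanks carry coded lists of grammars. Under a cryptographic assumption, we show that efficient selection from the annotated language alone cannot in general replace them.

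## Introduction

This paper asks which grammars can be induced efficiently from a small, well-chosen treebank. Muresan, Muresan, and Klavans (2004) gave an answer for *lexicalized well-founded grammars*. One algorithm, which knows the grammar, selects at most one representative example per rule. A second learns from these examples a grammar that covers a supplied sublanguage. The grammar must be nonredundant, the sublanguage must be unambiguous and sufficiently rich, and phrases must be annotated as well as sentences. Later work obtained convergence to the target under related conditions (Muresan & Rambow 2007).

We drop the structural conditions and ask for correctness on unseen strings. We also require that adding correct examples never misleads the learner. This is the usual requirement on characteristic samples (Gold 1978; de la Higuera 1997), and Goldman and Mathias (1996) use it to prevent collusion between teacher and learner. If running time is ignored, the halving algorithm (Barzdin & Freivalds 1972) gives samples with few examples. Efficient learners have been found class by class, usually from a canonical form or a query algorithm. For context-free grammars, query learning is cryptographically hard (Angluin & Kharitonov 1995). Even for deterministic parity automata, polynomial samples for efficient learners are known for subclasses (Angluin, Fisman, & Shoval 2022), while the best general bound we know is exponential (Bohn & Löding 2024).

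We show that, with public random bits and up to a length bound, efficient parsing is all that is needed. The learner repeats a sampled halving algorithm of the kind that Bshouty *et al.* (1996) run with an NP oracle. The treebank replaces the oracle: it lists the *rival* grammars that come first in a random order. Added examples can list other rivals, but none that come earlier. The same principle is used to place $\mathrm{P}^{\mathrm{NP}}$ in symmetric alternation (Russell & Sundaram 1998).

These treebanks contain a coded message, so they are not a recipe for annotators. It has been observed before that an example can encode a target (Parekh & Honavar 2000). The difficulty here is to learn exactly when the added examples encode wrong grammars that also fit the data.

We first define committees and representative examples. We then give the algorithms needed for constraint-based grammars, followed by the induction theorems. The last part proves lower bounds.

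## Theoretical Concepts

Sentences are strings over a fixed alphabet $\Sigma\supseteq\{0,1\}$, ordered by length and then lexicographically. Words are spelled in $\Sigma$, so the vocabulary is unrestricted. Let $D_s$ be the set of binary strings of length at most $s$. Thus $|D_s|<2^{s+1}$.

**Definition 1.** A *formalism* is a polynomial-time function that maps a binary description $g$ and a string $w\in\Sigma^*$ to an *annotation* $g(w)$. The annotation $\bot$ means that $w$ is ungrammatical.

An annotation may be a grammaticality judgment, a parse or a meaning. Context-free grammars, ambiguous or not, form a formalism under grammaticality judgments.

**Definition 2.** An *example* is a pair $(w,y)$, and $g$ is *consistent* with it if $g(w)=y$. A *treebank* for $g$ is a finite set of examples with which $g$ is consistent. We write $|T|$ for the number of examples in $T$ and $\|T\|$ for their total length.

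**Grammar Induction Problem.** *Find a learner, polynomial in $s$, $\ell$ and $\|T\|$, such that every $g\in D_s$ has a small treebank $E_R$ with this property: from any treebank $T\supseteq E_R$ for $g$, the learner outputs a parser that agrees with $g$ on $\Sigma^{\le\ell}$.*

The learner reads a *seed*, an infinite sequence of fair bits. The seed is drawn once, before any grammar is chosen, and is known to everyone, including whoever adds examples. Each pair $s,\ell\ge1$ uses its own block of polynomial length. The blocks are arranged by increasing $s+\ell$, so each lies in a prefix of polynomial length.

We will place at most three requirements on a block, in Lemma 1, Lemma 3 and Theorem 5. Each fails with probability at most $2^{-s-\ell-9}$. A seed is *good* for the formalism if all its blocks meet the applicable requirements. Summing over $s$ and $\ell$, a seed is good with probability at least $1-3/512>0.99$.

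Fix $s$ and $\ell$. Put $\alpha=\lceil\log_2|\Sigma|\rceil$ and $R=s+2$. Let $t$ be the least even integer with $t\ge\alpha(\ell+1)R+3s+\ell+14$, and put
$$K=512\,tR^2,\qquad Q=2^{s+1},\qquad \gamma=\frac12\cdot\frac{4R+1}{4R-1}.$$

Embed $D_s$ in the field with $Q$ elements, and number these elements $0,\dots,Q-1$. The seed supplies a random polynomial $\pi$ of degree less than $t$ over this field. Its values are uniform and $t$-wise independent. The *priority order* sorts descriptions by $\pi$, with ties broken lexicographically. For $V\subseteq D_s$, let $\mathrm{Top}(V)$ consist of the first $K$ members of $V$, or of all members if there are fewer.

**Definition 3.** A *committee* is a nonempty set $C$ of descriptions. Its *vote* $C(w)$ is the annotation given to $w$ by more than half of its members. If there is none, the vote is a special symbol that is never correct. A *version space* is the set of members of $D_s$ consistent with some set of at most $R$ examples whose strings lie in $\Sigma^{\le\ell}$.

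We use a tail bound of Bellare and Rompel (1994). If $t\ge4$ is even and $Z$ is a sum of $t$-wise independent variables in $[0,1]$, with mean $\mu$, then for $\Lambda>0$,
$$\Pr\big[\,|Z-\mu|\ge\Lambda\,\big]\le 8\left(\frac{t\mu+t^2}{\Lambda^2}\right)^{t/2}.\tag{1}$$

**Lemma 1.** *Except with probability $2^{-s-\ell-9}$, the following holds for all version spaces $W\subseteq V$: if $W$ contains at most half of $\mathrm{Top}(V)$, then $|W|\le\gamma|V|$.*

*Proof.* A nonempty version space is determined by one of its members and the strings of its defining examples. So there are at most $2^{s+1+\alpha(\ell+1)R}$ of them.

For such a space $V$ and $\theta\in\{1,\dots,Q\}$, let $Z_\theta(V)$ count the members $p$ with $\pi(p)<\theta$. Its mean is $\mu_\theta(V)=|V|\theta/Q$. Put $\Lambda=K/(8R)$. If $\mu_\theta(V)\le K$, the fraction in (1) is at most $2tK/\Lambda^2=1/4$. A deviation of $\Lambda$ or more then has probability at most $8\cdot2^{-t}$. By the choice of $t$, the probability of such a deviation for any of these pairs $(V,\theta)$ is at most $2^{-s-\ell-9}$. Suppose none occurs.

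The claim is immediate if $W$ is empty or $|V|\le K$. Otherwise take the largest $\theta$ with $\mu_\theta(V)\le K-\Lambda$. Consecutive means differ by at most 1, so $\mu_\theta(V)\ge K-2\Lambda$. Since $Z_\theta(V)\le K$, all the members it counts belong to $\mathrm{Top}(V)$. Hence $Z_\theta(W)\le K/2$, and
$$\frac{|W|}{|V|}=\frac{\mu_\theta(W)}{\mu_\theta(V)}\le\frac{K/2+\Lambda}{K-2\Lambda}=\gamma.\qquad\square$$

Algorithm 1 takes a *pool* $P\subseteq D_s$ and a set $T$ of examples. It discards a description only when a *selected* example refutes it.

**Algorithm 1:** Committee_Search($P,T$)

```
X ← ∅
loop
    C ← Top({p ∈ P : p is consistent with X})
    if C = ∅ then fail
    if C(w) = y for all (w,y) ∈ T with |w| ≤ ℓ then return C
    select the (w,y) ∈ T with least w such that C(w) ≠ y
    X ← X ∪ {(w,y)}
```

We encode a list of descriptions by doubling each bit, closing each description with 01, and closing the list with 10. A string *carries* the list if it begins with this code. A list of at most $(R+1)K+1$ members of $D_s$ has a code of length at most
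$$M=(2s+2)\big((R+1)K+1\big)+2,$$
which is polynomial in $s$ and $\ell$.

**Algorithm 2:** Select_Examples($g,s,\ell$)

```
run Committee_Search(D_s, {(w,g(w)) : |w| ≤ ℓ})
X ← the examples selected in this run
c ← the code of a list of g and the members of all its committees
return E_R = X ∪ {(c,g(c))}
```

**Theorem 1 (Small Treebank Theorem).** *Fix a formalism and a good seed. Let $T^*$ be any set of examples with distinct strings in $\Sigma^{\le\ell}$.*

1. *The run of Algorithm 1 on $(D_s,T^*)$ selects at most $s+2$ examples.*
2. *If some member of $D_s$ is consistent with $T^*$, the run selects at most $s+1$ examples and returns a committee that is correct on $T^*$.*
3. *For $g\in D_s$, Algorithm 2 returns at most $s+2$ examples of polynomial total length. It can be run in polynomial time with an NP oracle.*

*Proof.* When an example is selected, at most half of the committee is consistent with it. By Lemma 1, each of the first $R$ selections multiplies the size of the version space by at most $\gamma$. Now
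$$\gamma^R\le2^{-R}e^{2R/(4R-1)}<2^{1-R}=2^{-s-1}.$$
After $R$ selections the version space would therefore be empty. This proves the first claim. Under the hypothesis of the second it is never empty, so the run returns earlier.

The size bounds in the third claim follow. The existence of a consistent description in a given interval of the priority order is an NP question. So is the existence of a string, in a given interval of $\Sigma^{\le\ell}$, on which $C$ and $g$ differ. Binary search finds each committee member and each selected example. □

**Example.** Let $g_0$ accept nothing, and let $g_u$ accept only $u$, for $u\in\{0,1\}^\ell$. Suppose the target is $g_0$, and a learner simply returns the first consistent description carried by its examples. Any $g_u$ can be supplied by an added example, and only the string $u$ refutes it. This learner needs one example for each $g_u$ preceding $g_0$, about $2^{\ell-1}$ on average under a random order. In contrast, any three of these grammars vote for the correct language.

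## Constraint-Based Grammar

We now describe the grammars of Muresan, Muresan, and Klavans (2004), without their external ontology check. To replace a committee by a single grammar, we need to find strings on which two grammars differ.

### Semantic Molecule

A *molecule* $h\bowtie b$ has a head $h$, which maps finitely many attributes to constants or variables, and a body $b=b_1\dots b_L$, which is a sequence of constants and variables. An atomic predicate $X.\mathit{attr}=Y$ occupies three consecutive positions. Molecules are compared up to renaming of variables, with the order of the body retained. The value of the attribute $\mathit{cat}$, if present, is the *category*.

The *pattern* of a tuple of heads and symbols is that tuple up to renaming of variables. Let $b_0$ be a dummy constant. A *test* is a quadruple $(L,i,j,\tau)$ with $0\le i\le j\le L$. A molecule *passes* it if its body has length $L$ and $(h,b_i,b_j)$ has pattern $\tau$. The tests passed determine the molecule, since they give every constant and every equality between variable occurrences.

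### Grammar Rules

A lexical rule gives a nonterminal a word in $\Sigma^+$ and a molecule. A phrasal rule is $A\Rightarrow B_1\dots B_r:\Phi$, with $r\ge1$. The constraint $\Phi$ defines each attribute of the parent head by an equation $h.a=\mathit{constant}$ or $h.a=h_i.a'$. It may also contain equations $h_i.a=\mathit{constant}$ and $h_i.a=h_j.a'$.

To apply a rule, we rename the children's variables apart and solve $\Phi$ by unification. The application fails if an attribute is missing or two distinct constants are identified. Otherwise we concatenate the strings, concatenate the bodies, and apply the unifier. Cycles of unit rules are excluded.

A grammar has *width* $d$ if its heads have at most $d$ attributes and its rules have $r\le d$. For each fixed $d$, we describe these grammars by listing their rules, with symbols named in binary. Ill-formed descriptions denote the grammar with no rules. The annotation $g(w)$ is $\bot$ if $w$ has no derivation from the start symbol $S$. It is the molecule if there is exactly one derivation, and the symbol *ambiguous* otherwise. No brackets or phrase annotations are given.

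Let $\#_{g,\varphi}(w)$ be the number of derivations of $w$ from $S$ whose molecule passes the test $\varphi$. For $g\in D_s$ and $|w|\le\ell$, bodies have length at most $s\ell$. With $d$ fixed, only polynomially many tests over the symbols of $g$ are relevant.

**Lemma 2.** *For fixed $d$, one can construct in polynomial time a context-free grammar, without empty rules or unit cycles, in which each $w\in\Sigma^{\le\ell}$ has exactly $\#_{g,\varphi}(w)$ derivations. In particular, the grammars of width $d$ form a formalism.*

*Proof.* Let $\varphi=(L,i,j,\tau)$. Use nonterminals $(A,e,e',\tau')$. Such a nonterminal stands for an $A$-phrase whose body will occupy positions $e+1,\dots,e'$ of the full body. The pattern $\tau'$ describes its head together with the symbols at whichever of $i,j$ lie in this interval.

Unification affects only variables in the children's heads, and different children start with disjoint variables. So a rule and the children's patterns determine whether the application succeeds, and determine the parent's pattern. Include one rule for each successful combination on consecutive intervals, and likewise for lexical rules. Keep rules with different origins distinct. Start from $S$ with interval $(0,L)$ and pattern $\tau$.

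The derivations of this grammar correspond bijectively to the derivations being counted. Its size is polynomial because $d$ is fixed. Chart parsing now computes every $\#_{g,\varphi}(w)$. Summing over the tests with $i=j=0$ gives the number of derivations of $w$. If it is 1, the tests give the molecule. □

**Lemma 3.** *For fixed $d$, there is a polynomial-time procedure $\mathrm{Sep}(g,g')$ that reads the seed and outputs a subset of $\Sigma^{\le\ell}$. Except with probability $2^{-s-\ell-9}$, the following holds for all $g,g'\in D_s$: if $g$ is unambiguous and differs from $g'$ on $\Sigma^{\le\ell}$, then they differ on a string of $\mathrm{Sep}(g,g')$.*

*Proof.* For each relevant test $\varphi$ and each $n\le\ell$, consider
$$\Delta_{\varphi,n}(z)=\sum_{w\in\Sigma^n}\big(\#_{g,\varphi}(w)-\#_{g',\varphi}(w)\big)\prod_{i=1}^n z_{i,w_i}.$$
By Lemma 2, weighted chart parsing evaluates this polynomial at an integer point in polynomial time.

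The seed supplies a point whose coordinates are independent $\beta$-bit integers. A nonzero polynomial of degree at most $\ell$ vanishes there with probability at most $\ell2^{-\beta}$ (Schwartz 1980). Over all pairs in $D_s$ there are at most $2^{2s+2}\,\mathrm{poly}(s,\ell)$ polynomials. For a suitable $\beta=O(s+\ell)$, every nonzero one is therefore nonzero at this point, except with the stated probability.

For each nonzero value, proceed through $i=1,\dots,n$. The polynomial is linear and homogeneous in the block $(z_{i,c})_{c\in\Sigma}$. So this block can be replaced by some unit vector while keeping the value nonzero. The resulting unit vectors spell a string on which the two counts differ. Output it.

If $g$ and $g'$ differ on $\Sigma^{\le\ell}$, some count differs, so some string $w$ is output. If $g(w)=g'(w)$, this common value is $\bot$ or a single molecule, since $g$ is unambiguous. All counts would then agree at $w$, a contradiction. □

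## Induction Algorithm

Goldman and Mathias (1996) turn a query learner into a teachable one by having it replay its queries on the sample. In our setting, the sample must also let the learner replay its searches through $D_s$.

**Lemma 4.** *Let $T^*$ be as in Theorem 1, and let the run of Algorithm 1 on $(D_s,T^*)$ select the examples $X^*$. Suppose that $P\subseteq D_s$ contains all committees of this run, that $X^*\subseteq T$, and that every example of $T$ with a string in $\Sigma^{\le\ell}$ belongs to $T^*$. Then the run on $(P,T)$ is identical.*

*Proof.* Suppose both runs have selected the same set $X$, with version space $V$. Since $\mathrm{Top}(V)\subseteq P\cap V\subseteq V$, we have $\mathrm{Top}(P\cap V)=\mathrm{Top}(V)$. So both runs fail, or both form the same committee.

If this committee is correct on $T^*$, both runs return it. Otherwise its least error in $T^*$ belongs to $X^*$, and hence to $T$. The set $T$ contains no smaller error, so both runs select the same example. The lemma follows by induction. □

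**Algorithm 3:** Committee_Induction($T,s,\ell$)

```
P ← the members of D_s in lists carried by strings of T
return Committee_Search(P, T)
```

**Theorem 2 (General Induction Theorem).** *Fix any formalism and a good seed. Algorithm 3 runs in time polynomial in $s$, $\ell$ and $\|T\|$. Every $g\in D_s$ has a treebank $E_R$ of at most $s+2$ examples, of total length polynomial in $s$ and $\ell$, with the following property. On every treebank $T\supseteq E_R$ for $g$, the algorithm returns a committee whose vote agrees with $g$ on all of $\Sigma^{\le\ell}$.*

*Proof.* The pool has at most $\|T\|$ members. No example is selected twice, since all later committees are unanimous and correct on it. The running time is therefore polynomial.

Take $E_R$ from Algorithm 2. For any treebank $T\supseteq E_R$, the pool contains every committee formed there. By Lemma 4 the learner repeats that run. By Theorem 1 the final committee is correct on $\Sigma^{\le\ell}$. □

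The committee can now answer questions about strings outside the treebank. We use it to choose among the grammars in the pool.

**Theorem 3 (Constraint-Based Induction Theorem).** *Fix $d$ and a good seed. There is a learner, polynomial in $s$, $\ell$ and $\|T\|$, with the following property. Every unambiguous constraint-based grammar $g\in D_s$ of width $d$ has a treebank of at most $s+2$ examples, of polynomial total length. From every treebank for $g$ containing it, the learner returns a single grammar in $D_s$ with the same sentences and molecules as $g$ up to length $\ell$.*

*Proof.* Use the treebank of Theorem 2, and compute the pool $P$ and the committee $C$. Let $Y$ be the union of $\mathrm{Sep}(p,p')$ over $p,p'\in P$. Return the first member of $P$ that agrees with $C$ on $Y$.

The target lies in $P$ and passes this check. If $p\in P$ differs from $g$ on $\Sigma^{\le\ell}$, then by Lemma 3 it differs from $g$, and hence from $C$, on $Y$. □

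With empty molecules and $d=2$, this covers unambiguous context-free grammars in Chomsky normal form, learned from labeled strings alone.

Call two descriptions *equivalent* if they agree on all strings. When equivalence is tractable, we can remove the length bound and the inputs $s$ and $\ell$.

**Theorem 4 (Identification Theorem).** *Suppose a formalism has polynomial-time algorithms that*

1. *decide equivalence and, for inequivalent descriptions, return a string on which they differ;*
2. *construct some description consistent with any given treebank.*

*For every good seed there is a learner, polynomial in $\|T\|$, whose output is always consistent with $T$. Every $g$ has a treebank of total length polynomial in $|g|$ such that, on every treebank for $g$ containing it, the output is equivalent to $g$.*

*Proof.* Let $\delta(p,p')$ be the distinguishing string, made symmetric by sorting the arguments. Let $\lambda$ be an increasing polynomial such that $\lambda(\sigma)$ bounds its length on $D_\sigma$.

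For $\sigma=1,\dots,\|T\|$, the learner runs Algorithm 3 with parameters $\sigma$ and $\lambda(\sigma)$. If a committee $C$ is returned, it looks in the pool for a description $p$ such that:

- $p$ is consistent with all of $T$;
- $p$ agrees with $C$ at $\delta(p,p')$ for every inequivalent $p'$ in the pool.

It outputs the first such $p$ found. If no stage succeeds, it uses the second algorithm.

Let $s=\max(1,|g|)$. For each $\sigma\le s$, run Algorithm 1 on $D_\sigma$ and all examples of $g$ up to length $\lambda(\sigma)$. Put its selected examples in the treebank, together with a string carrying its committees and $g$. By Theorem 1 and Lemma 4, stage $\sigma$ then either fails or obtains a committee that is correct up to length $\lambda(\sigma)$.

We must also stop these stages from accepting a wrong description. Let $U$ consist of the members of $D_\sigma$ that are inequivalent to $g$. For $p,p'\in U$, say that $p'$ *exposes* $p$ if they are equivalent, or if $p$ differs from $g$ at $\delta(p,p')$. Every member exposes itself, and of any two members at least one exposes the other. By averaging, every nonempty subset of $U$ has a member exposing at least half of it. The usual greedy argument for tournaments gives at most $\sigma+1$ members that together expose all of $U$.

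Add a string carrying these members, and for each of them an example on which it differs from $g$. An exposed $p$ is now either inconsistent with the treebank or fails the comparison with $C$. So no stage $\sigma\le s$ accepts a wrong description. Stage $s$, if reached, accepts some description, since $g$ passes. All the added examples have length polynomial in $s$. □

**Example.** Consider deterministic Büchi or parity automata over a fixed alphabet containing 0 and 1. Examples are ultimately periodic words $uv^\omega$, written as the pair $(u,v)$, and a list can be carried by $u$. Evaluation and both algorithms of Theorem 4 take polynomial time (Angluin, Fisman, & Shoval 2022). With a good seed, these two classes are therefore identifiable in polynomial time and data, in full.

So far the lists have been carried by long strings, which are typically ungrammatical. If the language is large, the choice of ordinary sentences can carry them instead. We use the code of Parvaresh and Vardy (2005), following its analysis by Guruswami, Umans, and Vadhan (2009).

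**Theorem 5 (Induction from Grammatical Sentences).** *Fix a formalism and a good seed. There is a learner, polynomial in $s$, $\ell$ and $\|T\|$, with the following property. Let $g\in D_s$, let $E=\{w\in\Sigma^{\le\ell}:g(w)\ne\bot\}$, and suppose $|E|\ge M^{25}$. Then $g$ has a treebank $E_R$ of at most $M^5$ sentences from $E$. On every treebank $T\supseteq E_R$ for $g$ consisting of at most $|E|^{1/5}$ sentences from $E$, the learner returns a committee that annotates all of $E$ correctly.*

*Proof.* Run Algorithm 1 on $D_s$ and the examples of $g$ on $E$. Put the selected examples in $E_R$. By Theorem 1 and Lemma 4, it remains to give the learner a pool containing the committees of this run.

Let $q$ be the power of 2 with $M^3<q\le2M^3$. Pad the code of the list of committee members to $M$ bits. Use these bits as the coefficients of $f\in\mathbb F_q[Y]$. Fix an irreducible $I\in\mathbb F_q[Y]$ of degree $M$, and put $f_i=f^{M^i}\bmod I$.

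Call $m\ge1$ *available* if $M^{4m+1}\le|E|$. Since $M\ge8t$, an available $m$ satisfies $q^m\le|E|/(8t)$ and $m\le\alpha(\ell+1)\le M$.

The seed supplies a uniform, $t$-wise independent map from $\Sigma^{\le\ell}$ to $\{0,1\}^{\alpha(\ell+1)}$. Let $\eta_m(w)\in\mathbb F_q^m$ be the first $m\log_2q$ bits of its value at $w$. For available $m$, a given vector has $\mu\ge8t$ preimages in $E$ on average. By (1) with $\Lambda=\mu$, it has none with probability at most $8\cdot2^{-t}$. There are at most $2^{s+1+\alpha(\ell+1)}$ choices of $g$, $m$ and the vector. So, except with probability $2^{-s-\ell-9}$, every such $\eta_m$ maps $E$ onto $\mathbb F_q^m$. This is our third requirement on the seed.

For each available $m$ and each $y\in\mathbb F_q$, add to $E_R$ a sentence $w\in E$ with
$$\eta_m(w)=\big(f_0(y),\dots,f_{m-1}(y)\big).$$
Then $E_R$ is nonempty and has at most $R+qM\le M^5$ examples.

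The learner takes the least $m$ with $M^m>|T|$. This $m$ is available, because $M^{4m+1}\le M^5|T|^4\le|E|$. By linear algebra it finds a nonzero polynomial $\Psi(Z_0,\dots,Z_{m-1})$ over $\mathbb F_q$, of degree less than $M$ in each variable, that vanishes at $\eta_m(w)$ for every sentence $w$ of $T$. Such a polynomial exists because it has $M^m>|T|$ coefficients.

The polynomial $\Psi(f_0,\dots,f_{m-1})$ has degree less than $M^3<q$ and vanishes on $\mathbb F_q$. It is therefore zero. Reducing modulo $I$ shows that $f$ is a root, in the field $\mathbb F_q[Y]/(I)$, of
$$\Psi\big(Z,Z^M,\dots,Z^{M^{m-1}}\big).$$
This univariate polynomial is nonzero, by uniqueness of base-$M$ expansions. Its degree is less than $M^m\le M|T|$.

In characteristic 2, irreducible polynomials and roots can be found in deterministic polynomial time (Shoup 1990; Berlekamp 1970). The learner finds all roots and decodes those that represent lists. The members of $D_s$ in these lists form the required pool. □

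Finally, we remove the seed under a standard hypothesis.

**Assumption 1.** Some language decidable in time $2^{O(n)}$ requires circuits with SAT gates of size $2^{\varepsilon n}$, for some $\varepsilon>0$ and all large $n$.

**Proposition 1.** *Under Assumption 1, Theorems 2, 3 and 4 hold for deterministic learners without a seed. In Theorem 2 the output becomes a majority vote of committees.*

*Proof.* Under the assumption, one can list in time polynomial in $N$ a multiset of $N$-bit strings that approximates, within $1/10$, the acceptance probability of every circuit of size $N$ with SAT gates (Klivans & van Melkebeek 2002). Take $N$ to be a sufficiently large polynomial in $s$ and $\ell$, and read each listed string as a seed block.

In Algorithm 1, form one committee for each listed $\pi$, and use the majority of their votes. Fix version spaces $W\subseteq V$ with $|W|>\gamma|V|$. A circuit of polynomial size with SAT gates decides, given $\pi$, whether $W$ contains at most half of $\mathrm{Top}(V)$. By Lemma 1, this happens for at most a fraction $2^{-9}+1/10<1/2$ of the list.

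If the combined vote is wrong, the event happens for at least half of the list. So each selected example still shrinks the version space by the factor $\gamma$. The treebank now carries all the committees, and the argument of Lemma 4 applies to each of them.

In Lemma 3, try all listed points. For each nonzero $\Delta_{\varphi,n}$, a small circuit tests whether it is nonzero at a given point, so some listed point succeeds. The remaining arguments are unchanged. □

## Limits

The number of examples in Theorems 2 and 3 is optimal up to a constant factor. The proof is the edge-counting argument used for non-clashing teaching (Kirkpatrick, Simon, & Zilles 2019).

**Proposition 2.** *For any deterministic learner, with any fixed seed and unlimited time, some unambiguous regular grammars of at most $s$ bits need $\Omega(s)$ examples in the Grammar Induction Problem, with $\ell=O(\log s)$.*

*Proof.* A language $L\subseteq\{0,1\}^\ell$ has at most $\min(2^i,2^{2^{\ell-i}})$ residuals at depth $i$. It therefore has a deterministic automaton with $O(2^\ell/\ell)$ states, and an unambiguous regular grammar of $s=O(2^\ell)$ bits.

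Suppose two such languages differ only at $w$. One of their treebanks must contain $w$, since otherwise the union of the treebanks is correct for both. There are $2^{2^\ell}$ languages and $2^\ell\cdot2^{2^\ell-1}$ such pairs. Hence some treebank has at least $2^{\ell-1}$ examples. □

Our treebanks use more than an efficient observer can extract from the language. We show that this is unavoidable for constraint-based grammars of unbounded width, even with much richer annotation. A *full annotation* gives the derivation tree and the molecule at every node, including its category. It omits only the nonterminal names.

**Assumption 2.** There are Boolean formulas $F_n(\kappa,x)$, of size polynomial in $n=|x|$, and distributions of keys $\kappa$, such that polynomial-size oracle circuits distinguish $F_n(\kappa,\cdot)$ from a random function only with advantage $o(1)$.

This follows from the decisional Diffie–Hellman assumption against circuits (Naor & Reingold 2004). Below, a *learner* is any polynomial-size circuit family mapping a treebank and a sentence to a molecule. It may thus contain any seed. A *selector* is a polynomial-size circuit family that reads an entire fully annotated language and chooses some of its sentences.

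**Theorem 6.** *Under Assumption 2, for every constant $c$ there are families $\mathcal G_n$ of unambiguous constraint-based grammars with at most two nonterminals per category. Their descriptions and sentences have length at most $s=n^{O(1)}$, and each has polynomially many sentences. For every learner and selector, and all large $n$, the following hold.*

1. *If the selector chooses at most $s^c$ sentences, then for some $G\in\mathcal G_n$ the learner assigns a wrong molecule to a sentence of $G$.*
2. *For some $G\in\mathcal G_n$, every set of at most $s^c$ fully annotated sentences, however chosen, is contained in a set of fully annotated sentences on which the learner makes such an error.*

*Proof.* We repeat the input once per leaf of a formula, as in the reductions of Angluin and Kharitonov (1995). Agreement forces the copies to be equal.

Let $k\le n$, and fix all but the first $k$ bits of $x$ to zero. With $\kappa$ also fixed, $F_n$ is a formula of binary gates whose leaves are constants or variables $x_j$. Spell all words as distinct blocks of equal length, and give them empty bodies. A nonterminal $B$ derives any $k$ words denoting bits, and stores these bits in head attributes $a_1,\dots,a_k$.

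Each node $u$ of the formula has two nonterminals $u^0,u^1$ of category $u$. The rules are as follows.

- A leaf $u$ has its own marker word, with preterminal $M_u$. Its rules $u^b\Rightarrow M_u\,B$ copy the $k$ attributes. For a constant leaf, $b$ is that constant. For a leaf $x_j$, both values of $b$ occur, with the equation $h_2.a_j=b$.
- A gate $u$ with operation $\ast$ and children $v,v'$ has rules $u^{b\ast b'}\Rightarrow v^b\,v'^{\,b'}$. These require the children to agree on all $k$ attributes, and copy them.
- For the root $u$, the rules $S\Rightarrow u^b$ set $h.\mathit{val}=b$.

By induction on the formula, there is one sentence $w_x$ for each $x\in\{0,1\}^k$. It has one derivation, and its attribute $\mathit{val}$ is $F_n(\kappa,x0^{n-k})$. The rest of its full annotation does not depend on $\kappa$.

The sizes are bounded by some $s=n^e$, with $e$ independent of $k\le n$. Take $k=\lceil\log_2(ns^c)\rceil$. Given oracle access to a function, a polynomial-size circuit can now write out the whole annotated language, using the oracle for $\mathit{val}$.

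If the first claim fails, the selector and learner together reproduce all $2^k$ values for every key. There are at most $(2^{k+1}+1)^{s^c}=2^{o(2^k)}$ possible selections. For a random function they therefore succeed with probability $o(1)$, contradicting Assumption 2.

If the second claim fails, choose $x$ uniformly and give the learner every annotated sentence except $w_x$. For each key, this set contains the successful small set with probability at least $1-1/n$. The learner then predicts the missing value. For a random function it does so with probability at most $1/2$, again contradicting Assumption 2. □

These grammars can be parsed in polynomial time, so Theorem 2 applies to them. The second claim also shows that the size restrictions in Theorem 5 cannot both be dropped.

## Conclusion and Future Work

We have shown that, with public random bits and up to a length bound, every efficiently parsable grammar can be induced in polynomial time from about one example per bit of its description. Under these conditions, the existence of a small treebank does not single out any class of grammars, even when arbitrary correct examples may be added. The real restriction lies in how the examples may be chosen, as Theorem 6 shows under a cryptographic assumption.

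Two questions remain open. We do not know how to remove the seed without Assumption 1. Nor do we know whether the committee can be replaced by a single grammar for ambiguous context-free grammars.
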